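# The Expressive Power of Isomorphism-Preserving Probabilistic Rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistically rewired message-passing neural networks (PR-MPNNs) edit a graph by sampling edge sets from learned exactly-$k$ distributions. They can preserve isomorphisms on some graphs and exceed the $1$-dimensional Weisfeiler–Leman algorithm ($1$-WL) on others. We study how far both properties can hold together. We call a sampler isomorphism-preserving if two independent runs are related by an automorphism of the input with probability at least $1-1/250$. Consider such a sampler with $M$ priors, each sampled once, and with upstream and downstream models bounded by the $1$-WL. We prove that it reliably separates two $n$-node graphs only if the $1$-WL with $O(M\log n\log\log n)$ marked nodes does, whatever the edge budgets. For polylogarithmic $M$, we construct node-labeled graphs showing that $\Omega(M\log n/\log\log n)$ marks are necessary. Without the preservation requirement, one prior can outperform $\Omega(n)$ marks. The main tool is a robust version of the Livingstone–Wagner theorem on permutation groups.

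## 1 Introduction

Message-passing graph neural networks (MPNNs) cannot distinguish graphs that the $1$-WL leaves undistinguished (Morris et al., 2019; Xu et al., 2019). Randomization removes this barrier (Abboud et al., 2021), but it also makes the network treat isomorphic inputs differently.

Qian et al. (2024a) proposed PR-MPNNs, in which an upstream MPNN learns where to randomize. Their Theorem 4.1 shows that suitable priors preserve isomorphisms on almost all graphs: with high probability, two runs remove corresponding edges. Their Theorem 4.3 shows that suitable priors separate certain $1$-WL-equivalent graphs. However, the first result concerns graphs that the $1$-WL already identifies, and the second makes no claim about preservation. It is therefore unclear how much expressive power is available when both are required.

The immediate bound depends on the budget, since $k$ sampled edges can be simulated by marking their $2k$ endpoints. But $k$ may be polynomial in the number of nodes, and symmetric graphs allow that many random choices without violating preservation.

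**Present work** We take as our definition the property established in the proof of their Theorem 4.1: two runs agree up to an automorphism, except with probability $\varepsilon$. For fixed $\varepsilon\in(0,1/250]$ and models bounded by the $1$-WL, we show the following.

1. A preserving sampler with $M$ priors is bounded by the $1$-WL with $O(M\log n\log\log n)$ marked nodes, for all budgets (Theorem 1).
2. For polylogarithmic $M$, preserving edge removal separates labeled graphs that require $\Omega(M\log n/\log\log n)$ marks. These graphs also require Weisfeiler–Leman dimension $\Omega(\sqrt{\log n/\log\log n})$ (Theorem 2).
3. Without preservation, one prior distinguishes labeled graphs that require $\Omega(n)$ marks (Proposition 4).

*Measured in marked nodes, preserving isomorphisms reduces the reach of one prior from linear to $(\log n)^{1+o(1)}$.*

### 1.1 Related Work

**Randomized MPNNs** Qian et al. (2024b) extend the analysis of PR-MPNNs to virtual nodes. They use one constraint per node, so our upper bound says nothing about that model. Nerem et al. (2026) show that finitely many random node colors can exceed any fixed Weisfeiler–Leman dimension, and they prove lower bounds on the number of trials. Their models are invariant only in distribution. Proposition 4 adapts the random-identifier argument used there and by Abboud et al. (2021). We know of no earlier budget-independent upper bound for isomorphism-preserving rewiring.

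**Subgraph GNNs** Node marking was studied by Papp & Wattenhofer (2022) and Qian et al. (2022). The latter prove that the number of marks gives a strict hierarchy, which we use as our scale.

**Symmetric choice and permutation groups** Logics that choose elements from automorphism orbits go back to Gire & Hoang (1998); see also Lichter (2022). These logics make many adaptive choices, whereas a prior makes one exchangeable choice. Our use of supports follows Blass et al. (1999) and Anderson & Dawar (2017), and our examples use the gadgets of Cai et al. (1992). Livingstone & Wagner (1965) proved that a group of degree $N$ that is transitive on $j$-sets, with $5\le j\le N/2$, is also transitive on ordered $j$-tuples of distinct points. Theorem 5 is an analogue for groups that are transitive on only most $j$-sets.

## 2 Background

**Notations** Let $[n]=\{1,\dots,n\}$. Logarithms have base $2$. Graphs are finite, undirected and node-labeled. Every pair of distinct nodes has a color $c(u,v)=c(v,u)$. It records adjacency and may also record edge features or precomputed distances. For a group $\Gamma$, we write $\Gamma_x$ for the stabilizer of $x$ and $\Gamma_{(T)}$ for the pointwise stabilizer of $T$.

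**The $1$-dimensional Weisfeiler–Leman algorithm** Let $\chi_0(v)$ be the label of $v$, and let
$$\chi_{t+1}(v)=\Big(\chi_t(v),\ \{\!\!\{(c(v,u),\chi_t(u))\mid u\ne v\}\!\!\}\Big).$$
The *stable color* $\chi(v)$ is the sequence of these colors. The *type* $\operatorname{tp}(G)$ is the multiset of stable colors. For ordinary labeled graphs, equality of types is the usual $1$-WL equivalence.

**Marked nodes** For $\mathbf v\in V(G)^\ell$, the graph $(G,\mathbf v)$ gives $v_i$ the additional label $i$. We write $G\equiv_\ell H$ if the multisets of types $\operatorname{tp}(G,\mathbf v)$ and $\operatorname{tp}(H,\mathbf w)$, taken over all $\ell$-tuples, agree. This implies $G\equiv_{\ell'}H$ for $\ell'\le\ell$. Graphs that the folklore $(\ell+1)$-WL does not distinguish satisfy $G\equiv_\ell H$ (Qian et al., 2022).

## 3 Isomorphism-Preserving PR-MPNNs

**Sampling** The *class* of a pair $\{u,v\}$ consists of $c(u,v)$ and $\{\!\!\{\chi(u),\chi(v)\}\!\!\}$. A *sampler with $M$ priors* specifies, for each $a\in[M]$, a budget $k_a$ and weights $\theta_a(e)\in\mathbb R\cup\{-\infty\}$. The weights depend only on the class of $e$, as they do for every upstream MPNN. Weight $-\infty$ excludes a pair from the candidates. The sampler draws independent $k_a$-sets of pairs with
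$$\Pr[S_a=S]\ \propto\ \exp\Big(\sum_{e\in S}\theta_a(e)\Big).$$
This is the exactly-$k$ distribution of Qian et al. (2024a). Repeated samples from one prior count separately toward $M$.

**Downstream models** Let $\mathbf S=(S_1,\dots,S_M)$. The *annotated graph* $(G,\mathbf S)$ records in each pair's color which samples contain it. A *downstream model* is any function $f$ of $\operatorname{tp}(G,\mathbf S)$. This includes every MPNN applied after removing or adding the sampled edges. Following Qian et al. (2024a), the sampler *separates* $G$ and $H$ with probability $\Pr[f(G,\mathbf S)\neq f(H,\mathbf S')]$, where the two runs are independent.

**Preserving isomorphisms** A sampler is *$\varepsilon$-preserving on $G$* if, for two independent runs $\mathbf S$ and $\mathbf S'$, with probability at least $1-\varepsilon$ some automorphism of $G$ maps $S_a$ to $S'_a$ for all $a$.

For one removal sample and one addition sample, this says that some isomorphism between two copies of $G$ remains an isomorphism after both are rewired. The condition is stronger than asking only that the two rewired graphs have equal types. Our upper bound uses the stronger condition, and our construction satisfies both.

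## 4 Expressive Power of Isomorphism-Preserving PR-MPNNs

Our main result bounds preserving samplers independently of their budgets. All proofs are in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ and $H$ have order $n\ge4$, and let $\varepsilon\le1/250$. Suppose that a sampler with $M$ priors is $\varepsilon$-preserving on both graphs, and that $G\equiv_\ell H$ for some $\ell\ge CM\log n\log\log n$. Then, for every downstream model, the sampler separates $G$ and $H$ with probability at most $2\varepsilon$.*

Preserving samplers nevertheless exceed every fixed Weisfeiler–Leman dimension, even with one prior.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $M\ge1$, $k\ge2$ and $\varepsilon\in(0,1)$, there are labeled graphs $G,H$ of order $(Mk/\varepsilon)^{O(k)}$ and a sampler with $M$ priors, each removing $k$ edges, such that*

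1. *the sampler is $\varepsilon$-preserving on $G$ and on $H$;*
2. *the rewired graphs of $G$ and $H$ have different types with probability at least $1-\varepsilon$;*
3. *$G\equiv_\ell H$ for all $\ell<Mk/3$;*
4. *the $d$-WL does not distinguish $G$ and $H$ for $1\le d\le c\sqrt k$.*

Choosing $k=\Theta(\log n/\log\log n)$ shows that Theorem 1 is tight up to a factor $O((\log\log n)^2)$.

**Corollary 3.** *Fix $\varepsilon\in(0,1/250]$, and let $M\le(\log n)^{O(1)}$. Consider the pairs of graphs of order at most $n$ that are separated with probability at least $1-\varepsilon$ by some sampler with $M$ priors that is $\varepsilon$-preserving on both. The least number $\ell^*$ of marks that distinguishes all these pairs satisfies*
$$\Omega\Big(\frac{M\log n}{\log\log n}\Big)\le \ell^*\le O(M\log n\log\log n).$$

The restriction comes from preservation, since unrestricted samplers are much stronger.

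**Proposition 4.** *For infinitely many $n$, there are labeled $n$-order graphs $G,H$ that the $\Omega(n)$-WL does not distinguish, but for which one edge-removal prior and a downstream model identify the input with probability $1-o(1)$.*

The proof of Theorem 1 has three steps. First, a preserving prior randomizes within at most one class. Second, if it chooses many pairs there, automorphisms permute the chosen pairs arbitrarily. Third, $O(\log n)$ such interchangeable pairs already determine the type. The second step is the following result.

**Theorem 5.** *There is an absolute constant $c_0$ with the following property. Let a finite group $\Gamma$ act on $N$ points, and let $2\le j\le N/2$ satisfy $j\ge c_0\log N\log j$. If the orbit of a $j$-set $S$ contains at least a $1-1/250$ fraction of all $j$-sets, then every permutation of $S$ is induced by an element of $\Gamma$.*

The factor $\log N$ is necessary. Let the invertible matrices with square determinant act on $\mathbb F_{251}^{\,j}$. Since $-1$ is not a square, they are transitive on unordered bases but induce only even permutations of a basis. Bases form at least a $1-\sum_{i\ge1}251^{-i}=1-1/250$ fraction of all $j$-sets.

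## 5 Conclusion

For polylogarithmically many priors and small constant error, we determined the reach of isomorphism-preserving PR-MPNNs in the marking hierarchy up to doubly logarithmic factors. It grows with the number of priors, and no edge budget takes it beyond the bound of Theorem 1.

Two questions remain besides the doubly logarithmic gap. In terms of Weisfeiler–Leman dimension, our bounds for one prior are roughly $\sqrt{\log n}$ and $\log n$. Moreover, we prove no upper bound for samplers whose runs merely have equal types or equal predictions.

## A Missing Proofs

We use three published results. The last two rely on the classification of finite simple groups.

**(F1)** (Dixon & Mortimer, 1996, from Theorem 5.2B.) If $j>8$ and $1\le r\le j/4$, then every subgroup of $\operatorname{Sym}(j)$ of index less than $\binom jr$ contains $\operatorname{Alt}([j]\setminus\Delta)$ for some $\Delta$ with $|\Delta|<r$.

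**(F2)** (Maróti, 2002, from Theorem 1.1.) A permutation group of degree $N>24$ that is transitive on $2$-sets either contains $\operatorname{Alt}(N)$ or has order at most $N^{1+\log N}$.

**(F3)** (Babai, 2016, Theorem 1.3.1(a).) Let $\Lambda$ be a permutation group of degree $N$, and let $L>\max\{8,2+\log N\}$. Let $\varphi\colon\Lambda\to\operatorname{Sym}(L)$ be a homomorphism whose image contains $\operatorname{Alt}(L)$. If $U$ is the set of points $x$ with $\varphi(\Lambda_x)\supseteq\operatorname{Alt}(L)$, then $\varphi(\Lambda_{(U)})\supseteq\operatorname{Alt}(L)$.

### A.1 Proof of Theorem 5

We first need a form of the polynomial distance lemma on the slice; see Amireddy et al. (2025).

**Lemma 6.** *Let $|U|=2j$ and $t\le j$, and let $g$ be a real function on the $t$-subsets of $U$ that is not identically zero. Then $F(S)=\sum_{I\subseteq S,\,|I|=t}g(I)$ is nonzero for at least a $4^{-t}$ fraction of the $j$-sets $S\subseteq U$.*

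*Proof.* We show by induction on $t$ that there are at least $\binom{2j-2t}{j-t}\ge4^{-t}\binom{2j}j$ such sets. This is clear if $g$ is constant. Otherwise, for some $a,b$, the function $g'(J)=g(J+a)-g(J+b)$ is not identically zero on the $(t-1)$-subsets of $U\setminus\{a,b\}$. For each $(j-1)$-set $T\subseteq U\setminus\{a,b\}$,
$$F(T+a)-F(T+b)=\sum_{J\subseteq T}g'(J).$$
Whenever the right side is nonzero, so is $F(T+a)$ or $F(T+b)$. Apply the induction hypothesis to $g'$. ∎

*Proof of Theorem 5.* Let $\varepsilon=1/250$, and let $\mathcal O$ be the orbit of $S$. Taking $c_0$ large makes $j$ and $N$ as large as needed.

**Step 1: Almost all pairs lie in one orbit.** Suppose that $S$ contains $t$-sets from different orbits, for $t=1$ or $t=2$. Let $g$ be the indicator of one of these orbits minus its average over the $t$-subsets of $S$. Then $g$ is nowhere zero, while the sum $F$ vanishes on $\mathcal O$. Averaging Lemma 6 over all $2j$-sets gives $\varepsilon\ge1/16$, a contradiction.

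Hence $S$ lies in one point orbit. If that orbit omits a point, then $j/N\le\varepsilon$, and the orbit has at least $(1-\varepsilon)N\ge2j$ points. Restricting to it preserves the hypotheses. We may therefore assume that $\Gamma$ is transitive and faithful.

The $2$-subsets of $S$ also lie in one orbit. Call the members of this orbit *good* and all other $2$-sets *bad*. Every point has the same number $D$ of bad partners.

Let $X$ count the bad pairs among $j$ points drawn without replacement, and let $q=D/(N-1)$. Then $\xi=\mathbb EX=\binom j2q$. Two overlapping pairs of positions are both bad with probability at most $q^2$. For disjoint pairs, the probability is at most $q\cdot ND/((N-2)(N-3))\le2q^2$. Thus $\mathbb EX^2\le\xi+2\xi^2$, and Cauchy–Schwarz gives
$$\varepsilon\ge\Pr[X>0]\ge\frac{\xi}{1+2\xi}.$$
It follows that $\xi\le2\varepsilon$ and $D\le5\varepsilon N/j^2=N/(50j^2)$.

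Suppose $D=0$. Then $\Gamma$ is transitive on $2$-sets, and $|\Gamma|\ge|\mathcal O|\ge\frac12(N/j)^j$. This is at least $\frac12N^{j/2}$ if $j\le\sqrt N$, and at least $2^{\sqrt N-1}$ otherwise. Both exceed $N^{1+\log N}$. By (F2), $\Gamma$ contains $\operatorname{Alt}(N)$, and the theorem follows.

From now on $D\ge1$. Two independent uniform points fail to form a good pair with probability
$$\beta=\frac{D+1}N\le\frac1{25j^2}.$$
Also $N\ge50j^2$, so $j$ independent uniform points enumerate a member of $\mathcal O$ with probability greater than $1/2$.

**Step 2: Fixing logarithmically many points leaves a large orbit.** Order $S$ uniformly as $s_1,\dots,s_j$. Let $b_t$ be the size of the orbit of $s_{t+1}$ under $\Gamma_{(s_1,\dots,s_t)}$, and let $\eta_t=\mathbb E\log(N/b_t)$. These numbers are nonnegative and, by exchangeability, nondecreasing.

The product $b_0\cdots b_{j-1}$ is the size of the orbit of the ordered tuple, which is at least $|\mathcal O|$. Hence $\sum_t\eta_t\le j\log(2j)$. For $t=\lfloor j/4\rfloor$, this gives $\eta_t\le\frac43\log(2j)$. By Jensen's inequality, $\mathbb Eb_t/N\ge(2j)^{-4/3}$.

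Let $x$, $x'$ and the $u$ entries of $T$ be independent uniform points, and let
$$p_u=\Pr[x'\in\Gamma_{(T)}x]=\mathbb E\,|\Gamma_{(T)}x|/N.$$
Let $\pi_u$ be the same probability for a fixed good pair $\{x,x'\}$. The event is symmetric in $x$ and $x'$, so $\pi_u$ does not depend on the pair. Moreover, $|p_u-\pi_u|\le\beta$. Conditioning on $j$ independent points enumerating a member of $\mathcal O$ gives
$$\pi_t\ge\tfrac12(2j)^{-4/3}-\beta\ge j^{-2}.$$

Set $L=\lceil\log N\rceil+9$ and $u=2L+1$. Splitting $t$ points into independent blocks of size $u$ gives $\pi_t\le\pi_u^{\lfloor t/u\rfloor}$. Therefore, for large $c_0$,
$$1-p_u\le\beta+\frac{2\ln j}{\lfloor t/u\rfloor}\le\frac1{72}.$$
Draw $2L+2$ independent points. By Markov's inequality, each has probability at least $1/2$ of having an orbit of size at least $35N/36$ under the pointwise stabilizer of the others. In some outcome, $L+1$ of them have this property. They are distinct, and they keep the property when the remaining points are discarded. Call their set $Q$.

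**Step 3: Some element moves few points.** Call a sequence *free* if each entry has an orbit of size greater than $N/2$ under the pointwise stabilizer of its predecessors. A group has at most one orbit that large. By induction, all free sequences of a given length lie in one $\Gamma$-orbit. Every ordering of $Q$ is free, so $\Gamma$ induces every permutation of $Q$. All pairs in $Q$ are good, because $D<N/2$.

Fix $z\in Q$. Let $\Lambda$ be the setwise stabilizer of $Q-z$, and let $\varphi$ be its action on $Q-z$. Then $\varphi(\Lambda_z)=\operatorname{Sym}(Q-z)$. By conjugation, the same holds for all points in the orbit of $z$ under $\ker\varphi$, and there are at least $35N/36$ of them. By (F3), some element fixes all these points and acts nontrivially on $Q-z$. This element moves at most $N/36$ points and sends some point to a good partner.

**Step 4: Some such element moves at most $12\beta N$ points.** We adapt Bochert's commutator argument; see Dixon & Mortimer (1996, Section 5.4). Among the elements that send some point $x$ to a good partner $x'$, choose $\gamma$ whose set $A$ of moved points is smallest. Write $|A|=\mu N$, so $\mu\le1/36$.

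The ordered good pairs form either one orbit or two mutually reversed orbits. Hence every $\Gamma_x$-orbit of good partners of $x$ has size at least $(1-\beta)N/2\ge N/3$. For uniform $g\in\Gamma_x$, it follows that
$$\Pr[gx'\in A]\le3\mu\le\tfrac1{12},\qquad \mathbb E|A\cap gA|\le(\beta+3\mu^2)N.$$
Choose $g$ with $gx'\notin A$ and $|A\cap gA|\le2(\beta+3\mu^2)N$. Put $\delta=g\gamma g^{-1}$ and $\kappa=\gamma^{-1}\delta^{-1}\gamma\delta$.

Since $\gamma$ fixes $\delta x=gx'$, we have $\kappa x=\gamma^{-1}x$, which is a good partner of $x$. If none of $y,\gamma y,\delta y$ lies in $A\cap gA$, then $\gamma\delta y=\delta\gamma y$. Thus $\kappa$ moves at most $3|A\cap gA|$ points. Minimality gives $\mu\le6\beta+18\mu^2\le6\beta+\mu/2$, so $\mu\le12\beta$.

**Step 5: Ordered tuples.** By conjugation and inversion, for every good pair $\{x,x'\}$ some element sends $x$ to $x'$ and moves at most $12\beta N$ points.

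Take two independent uniform $j$-tuples, and turn the first into the second one coordinate at a time. A step stays in the same orbit if the old and new entries form a good pair and the element chosen for that pair fixes the other $j-1$ entries. Those entries are uniform and independent of the pair. Hence the two tuples lie in different orbits with probability at most
$$j\big(\beta+12\beta(j-1)\big)\le\tfrac{12}{25}<\tfrac12.$$
Some orbit therefore contains more than half of all $j$-tuples. It is unique, so it is closed under permuting coordinates. By the end of Step 1, it contains an ordering of a member of $\mathcal O$. It thus contains every ordering of $S$. ∎

### A.2 Proof of Theorem 1

Call distinct node pairs $e_1,\dots,e_j$ of $G$ *interchangeable* if every permutation of them is induced by an automorphism. For $R\subseteq[j]$, let $G_R$ give both endpoints of $e_i$ the additional label $i$, for each $i\in R$.

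**Lemma 7.** *Let $G$ and $H$ be $n$-order graphs, each with $j$ interchangeable pairs. Suppose $r\ge2$, $j\ge4r+2$ and $\binom jr>n$. If $\operatorname{tp}(G_{[4r]})=\operatorname{tp}(H_{[4r]})$, then $\operatorname{tp}(G_{[j]})=\operatorname{tp}(H_{[j]})$.*

*Proof.* Let $V=V(G)\sqcup V(H)$. Let $W_R\subseteq\mathbb R^V$ consist of the functions of the stable color, computed in $G_R$ or $H_R$ respectively. For each pair color $c$, let $A_cw(v)$ be the sum of $w(u)$ over the nodes $u$ of the same graph with $c(v,u)=c$.

The space $W_R$ is the smallest one that contains the constants and the label indicators and is closed under pointwise products and all $A_c$. Indeed, each refinement round takes joint level sets of functions obtained by these operations, and indicators of level sets are polynomials in those functions. The types of $G_R$ and $H_R$ agree exactly when
$$\lambda(w)=\sum_{v\in V(G)}w(v)-\sum_{v\in V(H)}w(v)$$
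vanishes on $W_R$.

Let $\Lambda\le\operatorname{Aut}(G)\times\operatorname{Aut}(H)$ consist of the elements that permute the distinguished pairs of both graphs in the same way. This gives a surjection $\varphi\colon\Lambda\to\operatorname{Sym}(j)$. An element $g$ maps $W_R$ to $W_{\varphi(g)R}$, and it fixes $W_R$ pointwise if $\varphi(g)$ fixes $R$ pointwise. Hence $\operatorname{Sym}(j)$ acts on $W_{[j]}$ and preserves $\lambda$. In particular, $\lambda$ vanishes on every $W_R$ with $|R|=4r$. We show that these spaces span $W_{[j]}$.

For $|J|\le2r$, define
$$U_J=\bigcap_{R\supseteq J,\ |R|=4r}W_R .$$
Each $U_J$ is closed under products and all $A_c$, and it grows with $J$. Every transposition outside $J$ avoids one of the sets $R$. Hence $\operatorname{Sym}([j]\setminus J)$ fixes $U_J$ pointwise.

A *support* of $v\in V$ is a set $\Delta$ with $|\Delta|<r$ and $\varphi(\Lambda_v)\supseteq\operatorname{Alt}([j]\setminus\Delta)$. Every node has one by (F1), since its orbit has size at most $n$. For $w\in U_J$,
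$$(\sigma w)(v)=w(v)\quad\text{whenever $\sigma$ fixes a support $\Delta$ of $v$ pointwise.}\tag{1}$$
For even $\sigma$, this follows from the definition. For odd $\sigma$, first multiply by a transposition outside $J\cup\Delta$.

Now let $r\le|I|\le2r$, $w\in U_I$ and $i\in I$. Define
$$\partial_iw(v)=\big((i\ b)\,w\big)(v),$$
where $\Delta$ is a support of $v$ and $b\notin I\cup\Delta$. The value does not depend on $b$, by (1) and the identity $(i\ b')w=(b\ b')(i\ b)w$. It does not depend on $\Delta$, since $b$ can avoid two supports at once.

We claim that $\partial_iw\in U_{I-i}$. Let $R\supseteq I-i$ have size $4r$. There are at least $2r$ indices $b\in R\setminus I$, and $(i\ b)w\in W_R$ for each of them. At any node, fewer than $r$ of these indices lie in a given support. So $\partial_iw$ is the pointwise majority value of functions in $W_R$, and it belongs to $W_R$. This proves the claim.

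Let $V_i$ be the set of nodes with a support that omits $i$. By (1), $w-\partial_iw$ vanishes on $V_i$. If $w$ vanishes on $V_{i'}$ for some $i'\in I-i$, then so does $\partial_iw$, because elements inducing $(i\ b)$ preserve $V_{i'}$.

Replace $w$ by $w-\partial_iw$ successively for all $i\in I$. The result vanishes on $\bigcup_{i\in I}V_i$, which is all of $V$ because $|I|\ge r$. Each step subtracts an element of some $U_{I-i}$. Therefore
$$U_I\subseteq\sum_{i\in I}U_{I-i}.$$

It follows that $U=\sum_{|J|\le r}U_J$ contains $U_I$ whenever $|I|\le2r$. Since $U_JU_{J'}\subseteq U_{J\cup J'}$, the space $U$ is closed under products. It is also closed under all $A_c$, and it contains the constants and all label indicators. Thus $U=W_{[j]}$, and $\lambda$ vanishes on it. ∎

*Proof of Theorem 1.* The probability that two runs lie in the same orbit is at most the largest probability of an orbit. So each graph has an orbit of outcomes with probability at least $1-\varepsilon$, which we call *typical*. It suffices to show that the typical annotated graphs of $G$ and $H$ have the same type.

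**Each prior splits at most one class.** For a fixed prior, consider the vector that counts the sampled pairs in each class. It is constant on the typical orbit, so its typical value has probability $p\ge1-\varepsilon$.

Suppose that two classes, of sizes $N$ and $N'$, have typical counts $0<j<N$ and $0<j'<N'$. Let $p_\pm$ be the probabilities of the vectors in which these counts are replaced by $(j\pm1,j'\mp1)$. The weights cancel in the ratio
$$\frac{p_+p_-}{p^2}=\frac{j(N-j)}{(j+1)(N-j+1)}\cdot\frac{j'(N'-j')}{(j'+1)(N'-j'+1)}\ge\frac1{16}.$$
Hence $p_++p_-\ge p/2$ and $p\le2/3$, a contradiction.

Since $G$ and $H$ have the same type, their count vectors have the same distribution and thus the same typical values. Condition on these values. The typical orbits still have probability at least $1-\varepsilon$.

Each sample now consists of fixed whole classes and a uniform subset of at most one class $C_a$. Let $Y_a$ be that subset or its complement in $C_a$, chosen so that $j_a=|Y_a|\le|C_a|/2$. If no class is split, let $Y_a$ be empty. The $Y_a$ are independent. A pair's class is determined by its color and its endpoints' stable colors. So $\operatorname{tp}(G,\mathbf Y)$ determines $\operatorname{tp}(G,\mathbf S)$, by the same rule as in $H$.

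**Large samples can be shortened.** Let $r=\lceil\log n\rceil$. Choose $j_0=O(\log n\log\log n)$ with $j_0\ge4r+2$ such that every $j\ge j_0$ satisfies $j\ge c_0\log(n^2)\log j$. For these $j$, we also have $\binom jr\ge4^r>n$.

We process the indices with $j_a>j_0$ one at a time. In both graphs, we replace $Y_a$ by a uniform ordered tuple of $4r$ distinct pairs from $C_a$, annotated by labels on their endpoints. We claim that each replacement retains a typical orbit of probability at least $1-\varepsilon$, and that equality of the new typical types implies equality of the old ones.

Fix a typical outcome $\mathbf y$ in $G$ before the replacement. Let $\Gamma\le\operatorname{Aut}(G)$ stabilize all $y_b$ with $b\ne a$. The components are independent and have invariant distributions. So the probability of the typical orbit is at most the fraction of $j_a$-subsets of $C_a$ that lie in the $\Gamma$-orbit of $y_a$. This fraction is therefore at least $1-\varepsilon$. By Theorem 5, the pairs of $y_a$ are interchangeable in $(G,(y_b)_{b\ne a})$. The same holds in $H$.

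Generate the new tuple by drawing $4r$ distinct pairs from $Y_a$. By interchangeability, all outcomes obtained from the old typical orbit lie in one orbit. Lemma 7 shows that equality of the new typical types implies equality when all $j_a$ pairs are numbered. Forgetting the numbering proves the claim.

**Small samples are simulated by marks.** Every component now has at most $j_0$ pairs. List their endpoints, ordering each set and orienting each pair uniformly at random. The result is uniform among the node tuples that list, for each $a$, the prescribed number of distinct pairs from $C_a$. These tuples have length at most $2Mj_0$.

The type of $(G,\mathbf v)$ determines whether $\mathbf v$ is such a tuple, and it determines the type of the corresponding annotated graph. If $G\equiv_{2Mj_0}H$, the annotated types therefore have the same distribution in both graphs. Each typical type has probability greater than $1/2$, so the two coincide. ∎

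### A.3 Proof of Theorem 2

**The base graph.** For an absolute constant $h>0$ and every $k\ge2$, there is a cubic graph on $2k$ vertices in which every set $X$ of at most $k$ vertices has at least $h|X|$ outgoing edges. For large $k$, this is due to Bollobás (1988). For bounded $k$, any connected cubic graph suffices.

Delete an edge $\{v_{\rm in},v_{\rm out}\}$ that lies on a cycle, and call the result $B$. Fix a spanning tree of $B$ rooted at $v_{\rm out}$. The set $K$ of non-tree edges, called *chords*, has size $k$.

**The equations.** Let $m=\lceil2Mk^2/\varepsilon\rceil$. We define a linear system over $\mathbb F_2$ with variables $y_0,\dots,y_M$ and $M$ *blocks*. Block $a$ has variables $z_{a,i,e}$ for $i\in[m]$ and $e\in K$. It also has a *copy* $(a,I)$ of $B$ for every injection $I\colon K\to[m]$. In this copy, a chord $e$ carries $z_{a,I(e),e}$, and a tree edge $e$ carries its own variable $x_{a,I,e}$.

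Each vertex $v$ of $B$ gives an equation $(a,I,v)$ in three variables. Its left side is the sum of the variables on the edges at $v$, plus $y_{a-1}$ if $v=v_{\rm in}$, plus $y_a$ if $v=v_{\rm out}$. For $G$, all right sides are $0$. For $H$, the equations $(1,I,v_{\rm out})$ instead have right side $1$.

**The graphs.** The nodes are partitioned into the following *fibers*.

- Each variable has two nodes, one per value.
- Each equation has four nodes, one per satisfying assignment. Each is adjacent to its three values.
- Each *row* $(a,i)$ has a *seed* for every $u\in\mathbb F_2^K$. This seed is adjacent to the value $u_e$ of $z_{a,i,e}$, for all $e\in K$.
- Each block has one *hub*, adjacent to all its seeds.

A node's label records its kind, the index $a$, and its edge or vertex of $B$, if any. It does not record $i$, $I$ or any value. The only exceptions are the nodes $y_0=0$ and $y_M=0$, which receive unique labels. The order is $O(Mkm^k)=(Mk/\varepsilon)^{O(k)}$.

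A *shift* adds constants to variables other than $y_0$ and $y_M$, and changes assignments and seeds accordingly. It is a fiber-preserving isomorphism onto the graph of the system with correspondingly changed right sides. In particular, shifting a tree path in one copy flips the right sides at the two ends of the path.

*Proof of (1).* Prior $a$ has budget $k$. It gives a large weight to the hub edges of block $a$ and weight $0$ to all other edges. These weights depend only on the endpoint labels.

Call an outcome *regular* if each $S_a$ consists of hub edges of block $a$ whose seeds lie in distinct rows. For a large enough weight, an outcome is irregular with probability at most $\varepsilon/4+Mk^2/(2m)\le\varepsilon/2$.

In both graphs, permuting $[m]$ within a block gives an automorphism. Every shift of the $z$-variables also extends to an automorphism: in each copy, shift the sum of the fundamental cycles of the shifted chords. These automorphisms act transitively on the regular outcomes. ∎

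*Proof of (2).* Fix a regular outcome and remove its edges. Call the following nodes *active*: seeds without a hub neighbor, the value nodes adjacent to these seeds, and the node $y_0=0$.

Process the blocks in order, and process each tree from the leaves to the root. The *output* of an equation is the variable on its parent edge, or $y_a$ at the root. Its other two variables are its inputs. Activate an equation node if both its input neighbors are active, and then activate its output neighbor. These rules use only labels and adjacency to previously activated nodes. Hence activity is determined by the stable color, in the same way in both graphs.

Suppose that $y_{a-1}$ has exactly one active value. Then every variable of block $a$ has at most one. A copy activates a value of $y_a$ exactly when all its chords use sampled rows, and such a copy exists. In any such copy, the active values satisfy all equations. Summing these equations gives $y_a=y_{a-1}$, except in block $1$ of $H$, where it gives $y_1=y_0+1$.

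By induction, the node $y_M=0$ is active in $G$ and inactive in $H$. So the types differ whenever both outcomes are regular. ∎

*Proof of (3).* Fix an $\ell$-tuple of fibers, which we call marked. It suffices to find a type-preserving bijection between the node tuples of $G$ and $H$ that lie in these fibers. Some block $a$ contains $\ell_a<k/3$ marked fibers, where the $y$-variables belong to no block.

Associate with each variable of block $a$ a linear form in that block's $z$-variables. A $z$-variable is its own form. The form of $x_{a,I,e}$ is the sum of $z_{a,I(e'),e'}$ over the chords $e'$ whose fundamental cycle contains $e$. Give the $y$-variables the form $0$. In each equation of block $a$, the three forms sum to zero.

Let $F$ be the span of the forms of the marked variables of block $a$ and of the variables in its marked equations. For $Q\subseteq[m]$, let $Z_Q$ be the span of all $z_{a,i,e}$ with $i\in Q$. Start with the set $Q$ of marked rows of block $a$. While $F+Z_Q$ contains some $z_{a,i,e}$ with $i\notin Q$, add $i$ to $Q$. Each addition lowers the dimension of $(F+Z_Q)/Z_Q$. At the end, therefore, $|Q|\le3\ell_a<k$.

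Call a variable *known* if it lies outside block $a$ or its form lies in $F+Z_Q$. Every equation has zero, one or three known variables. In every row, either all $z$-variables are known or none is.

Since $I$ is injective and $|Q|<k$, each copy $(a,I)$ has a chord with an unknown variable. Let $v_I$ be an endpoint of that chord. The equation $(a,I,v_I)$ has at most one known variable.

In $H$, shift $y_1,\dots,y_{a-1}$ and the tree path from $v_{\rm in}$ to $v_{\rm out}$ in every copy of blocks $2,\dots,a$. Then shift the tree path from $v_{\rm out}$ to $v_I$ in every copy $(a,I)$. The resulting graph $H'\cong H$ differs from $G$ only in the equations $(a,I,v_I)$.

In $G$ and $H'$, partition each fiber according to the values that its nodes give to known variables. These partitions are equitable, with the same cell sizes and neighbor counts:

- An equation with three known variables is identical in both graphs and splits into singletons.
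- An equation with one known variable has two cells of size two. Each value of either unknown variable has one neighbor in each cell, whatever the right side.
- An equation with no known variable is one cell. Each value of each of its variables has two neighbors in it.
- A row either splits into singletons or is one cell. In the second case, each value of each of its variables has $2^{k-1}$ neighbors in it.

All marked fibers split into singletons. Hence $\operatorname{tp}(G,\mathbf v)=\operatorname{tp}(H',\mathbf v)$ for every tuple $\mathbf v$ in these fibers. The shift from $H'$ to $H$ gives the required bijection. ∎

*Proof of (4).* It suffices that Duplicator wins the bijective game with $p=d+1$ pebble pairs (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pair, Duplicator chooses a bijection, and Spoiler places the pair on a node and its image. Duplicator must maintain a partial isomorphism. For small enough $c$, we have $p(p+3)<hk-1$.

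Let $X$ be a set of at most $p$ fibers. An index $i$ is *pinned* if $X$ contains the row $(1,i)$ or a variable $z_{1,i,e}$. Each $x$-variable or equation in $X$ that belongs to a copy $(1,I)$ *blocks* the following edges of $B$: its own edge or the edges at its vertex, and all chords $e$ with $I(e)$ pinned.

Since $I$ is injective, at most $p(p+3)$ edges are blocked in total. After removing them, some component $B_X$ of $B$ has more than $k$ vertices. Otherwise, at least $hk$ edges of the cubic graph would run between components. The component $B_X$ is unique, and it shrinks as $X$ grows.

A *state* consists of $g\in\mathbb F_2^{[m]\times K}$ and a vertex $\rho$ of $B$. For each $I$, there is a unique $f_I\in\mathbb F_2^{E(B)}$ that equals $g_{I(e),e}$ on chords and has odd degree exactly at $v_{\rm out}$ and $\rho$, or nowhere if they coincide. Shifting block $1$ by $g$ and the $f_I$ gives a map $\Phi_{g,\rho}$. It is an isomorphism from $G$ to $H$ outside the fibers of the equations $(1,I,\rho)$.

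Duplicator maintains a state such that $\Phi_{g,\rho}$ matches the pebbles and $\rho\in B_X$, where $X$ is the set of pebbled fibers. The vertex of a pebbled equation of block $1$ is isolated by its blocked edges, so it differs from $\rho$. The pebbles therefore form a partial isomorphism. Lifting a pair preserves the invariant.

After a pair is lifted, Duplicator treats each fiber $o$ separately. She chooses a path $P$ in $B_X$ from $\rho$ to a vertex $\rho'\in B_{X+o}$. She obtains $g'$ by flipping $g_{i,e}$ for all chords $e$ on $P$ and all indices $i$ not pinned by $X$.

Consider a copy $(1,I)$ with an $x$-variable or equation in $X$. No chord on $P$ uses a pinned index in this copy, so $f_I$ changes exactly on $P$. Since $P$ avoids the blocked edges and pinned rows are unchanged, $\Phi_{g',\rho'}$ agrees with $\Phi_{g,\rho}$ on $X$.

Duplicator maps the fiber $o$ by $\Phi_{g',\rho'}$. Together, these maps form a bijection. If Spoiler plays in $o$, she adopts the state $(g',\rho')$, which restores the invariant. ∎

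### A.4 Proof of Proposition 4

Take non-isomorphic labeled graphs of order $N$ that the $\Omega(N)$-WL does not distinguish (Cai et al., 1992). Add $t=4\lceil\log N\rceil$ uniquely labeled hubs, each adjacent to all original nodes. Duplicator's strategy extends by fixing the hubs, so the graphs remain undistinguished.

Use budget $tN/2$ and a large common weight on the hub edges. Up to an error $o(1)$, the sampler removes a uniformly random half of these edges. This distribution is that of independent fair coins, conditioned on an event of probability at least $1/(tN+1)$. Hence some two original nodes keep the same hub neighbors with probability at most $(tN+1)N^22^{-t}=o(1)$.

Otherwise, the stable coloring of the rewired graph is discrete, so its type determines it up to isomorphism. Deleting the hubs then identifies the input. ∎
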